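# The Worst-Case Accuracy of Fixed Grids in Approximating the Maximal Information Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal information coefficient (MIC) of $n$ points is a maximum over all grids with at most $B$ cells. The U-MIC of Mousavi and Baraniuk saves time by examining only uniform grids. We determine how accurate this idea can be made in the worst case. We work with the ranks of tie-free data, in the limit where $B\to\infty$ and $B=O(n^{1-\epsilon_0})$ for some $\epsilon_0>0$. When the MIC is $m$, the best score that a fixed list of such grids can guarantee is exactly $\frac{\ln 2}{2}m^2$. This holds for every list size between $\omega(\ln\ln B)$ and $e^{o(B)}$. Uniform grids fall short of this limit. The guarantee of the U-MIC is exactly $1-\frac{1}{2\ln 2}\approx0.279$ at $m=1$, and it has order $m^3/\ln^4(2/m)$ in general.

## I. Introduction

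Screening a large dataset for related variables requires a measure of dependency that is both general and cheap to evaluate. The MIC [1] achieves generality by searching for the grid on which the data have the largest normalized mutual information. This search is expensive, and several ways of shortening it have been proposed.

The authors of [1] equipartition one axis and optimize the other by dynamic programming. The experiments in [2] show that this shortcut has a visible effect on the behavior of the statistic.

The $\mathrm{MIC}_e$ [3] equipartitions the axis with more bins and optimizes only the axis with fewer bins. The MICr [4] does the same with bins of equal width, so that its grids do not depend on the data.

Mousavi and Baraniuk [5] remove the dynamic programming altogether. Their U-MIC partitions both axes uniformly. They analyze it for functional and independent relationships, and they support its use as an approximation to the MIC by simulations.

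The closest theoretical results are the consistency theorems of [3], [4] and [6], the last of which corrects a proof in [3]. They show that, for suitable $B$ and samples from one fixed distribution, the MIC, $\mathrm{MIC}_e$ and MICr have the same limit. They do not give a bound on the difference between these statistics that holds over all datasets of a given size. To our knowledge, the worst-case accuracy of the U-MIC and the $\mathrm{MIC}_e$ has not been determined, nor has the possible gain from choosing better grids.

In this paper we answer both questions asymptotically, for ranked data without ties. A *menu* is a list of grids fixed in advance. Its *guarantee* at $m$ is the score that its best grid is sure to reach when the MIC is at least $m$. We prove the following for grids with at most $B$ cells.

- No menu of $e^{o(B)}$ grids guarantees more than $\frac{\ln2}{2}m^2$. An explicit menu attains this value with any $\omega(\ln\ln B)$ number of grids.
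- A menu of $o(\ln\ln B)$ grids guarantees nothing when $m<1$, while $e^{\omega(B)}$ grids suffice to guarantee $m$.
- The U-MIC and the $\mathrm{MIC}_e$ both guarantee exactly $1-\frac1{2\ln2}$ at $m=1$. In general their guarantees have orders $m^3/\ln^4(2/m)$ and $m^3$, respectively.

We also find the exact limit when the grids of the menu may have $cB$ cells, for any fixed $c\ge1$.

Two of our tools are borrowed. Rounding a grid to a fine equipartition is used in [3] and [6]. Averaging over shifts of a uniform partition is the dithering idea of quantization theory [7].

Section II gives the definitions and two lemmas. Section III finds the best guarantee of a menu, and Section IV treats uniform grids. Section V compares the results and concludes.

## II. The MIC and Its Fixed-Grid Approximations

### A. Definitions

Logarithms are natural, $h$ is the binary entropy function, and $\{x\}$ is the fractional part of $x$. As in [5], the integer $B=B(n)$ satisfies $B\to\infty$ and $B=O(n^{1-\epsilon_0})$ for some $\epsilon_0>0$. The usual choice is about $n^{0.6}$.

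A dataset $D$ has $n$ points with distinct $x$-values and distinct $y$-values. We replace a coordinate of rank $i$ by $(i-\frac12)/n$, which does not change the MIC. Let $(X,Y)$ be a random point of $D$.

A grid $(P,Q)$ consists of partitions of the two axes into $|P|\ge2$ columns and $|Q|\ge2$ rows, some of which may be empty. We call their boundaries *cuts*, and we also write $P$ and $Q$ for the column of $X$ and the row of $Y$. Define
$$
\mathrm{score}(P,Q)=\frac{I(P;Q)}{\ln\min(|P|,|Q|)},\qquad \mathrm{MIC}(D)=\max_{|P||Q|\le B}\mathrm{score}(P,Q).
$$
These definitions apply to any distribution on the unit square.

A menu is a set of grids that depends only on $n$. Its statistic $S(D)$ is the largest score in the menu. Its guarantee at $m\in(0,1]$ is
$$
\Gamma(m)=\inf\Big\{\liminf_{n\to\infty} S(D_n)\ :\ |D_n|=n,\ \liminf_{n\to\infty}\mathrm{MIC}(D_n)\ge m\Big\}.
$$

Let $U_r$ be the partition of an axis into $r$ equal intervals. The menu of the U-MIC consists of the grids $(U_r,U_k)$ with $rk\le B$. The larger menu of the $\mathrm{MIC}_e$ requires only the axis with more intervals to be uniform, with any convention for $r=k$. We denote the two guarantees by $\Gamma_U\le\Gamma_e$.

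The U-MIC is defined in [5] on the raw values. In that form it has no guarantee: on the line $y=x$, one sufficiently distant outlier puts the other $n-1$ points in a single cell. Ranking is therefore needed for our positive results. Our examples have equally spaced coordinates, so they apply to both forms.

### B. Basic Properties

A *copula* is a distribution on the unit square with uniform marginals. The first lemma lets us work with copulas from now on.

**Lemma 2.1.** *Fix $c\ge1$. For every sequence of datasets there is a sequence of copulas whose scores differ from theirs by $o(1)$, uniformly over grids with at most $cB$ cells. The same holds with datasets and copulas interchanged.*

*Proof of Lemma 2.1.* Suppose that two distributions differ by $O(n^{-1}\ln^2n)$ on every axis-parallel rectangle. Their tables of cell probabilities are then at $\ell_1$ distance $\tau=O(n^{-\epsilon_0}\ln^2n)$. The entropies defining $I(P;Q)$ differ by at most $\tau\ln(cB/\tau)=o(1)$ [8, Theorem 17.3.3].

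Given a dataset, spread each point uniformly over the square of side $1/n$ centered at it. This gives a copula and changes the mass of each rectangle by $O(1/n)$.

For the converse we use [9, Theorem 1]. For every Borel probability measure on the square, there are $n$ points whose empirical measure differs from it by at most $\Delta=C n^{-1}\ln^{3/2}n$ on every rectangle anchored at the origin, where $C$ is absolute. If the measure is a copula, each coordinate of these points is within $O(\Delta)$ of its normalized rank, with ties broken arbitrarily. Passing to ranks thus changes the mass of each rectangle by $O(\Delta)$. ∎

The same estimate shows that moving each cut by $O(1/n)$ has no effect in the limit. In particular, it does not matter whether the U-MIC divides $[0,1]$ or the range of the normalized ranks.

We will often use the inequality
$$
I(P';Q')\ge I(P;Q)-H(P|P')-H(Q|Q'). \tag{1}
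$$
If an interval $C$ contains cuts of $P$ at relative positions $t_1,t_2,\dots\in[0,1]$, then on $C$ the column is determined by the side of each cut on which $X$ falls. For uniform $X$ this gives
$$
H(P\mid X\in C)\le\sum_i h(t_i),\qquad\text{where}\quad\int_0^1h(t)\,dt=\frac12. \tag{2}
$$
When we regard the axis as a circle, we count $0$ as a cut, so that $P$ has $|P|$ cuts.

**Lemma 2.2.** *Let $X$ be uniform and $|P|=\ell$.*

*(a) $H(P|U_r)\le\ln(1+\ell/r)\le\ell/r$.*

*(b) Let $M\ge2$ be an integer, and let $P'$ be obtained by rounding each cut to the nearest multiple of $1/(M\ell)$. Then $H(P|P')\le\eta(M):=h(1/M)+1/M$.*

*Proof of Lemma 2.2.* On an interval containing $s$ cuts, the entropy of $P$ is at most $\ln(1+s)$. Jensen's inequality gives (a).

For (b), let $E$ be the event that $X$ is within $1/(2M\ell)$ of an end of its interval in $P'$. Then $\mathbb P(E)\le1/M$, so revealing whether $E$ occurs costs at most $h(1/M)$. Outside $E$, $P'$ determines $P$. On $E$, an interval of $P'$ containing $s$ cuts of $P$ contributes at most $\ln(1+s)/(M\ell)$. These contributions sum to at most $1/M$. ∎

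Several examples use the *$J$-fold repetition* of a copula $(V,Y)$. This is the copula $(X,Y)$ with $X=(A+V)/J$, where $A$ is uniform on $\{0,\dots,J-1\}$ and independent of $(V,Y)$. For this copula, every grid satisfies
$$
I(P;Q)\le I(P;V)\le I(P;V|A)\le H(P|U_J)\le |P|/J. \tag{3}
$$

## III. The Best Fixed Grids

For $c\ge1$ define
$$
\psi_c(m)=\max_{0\le\lambda\le1}\Big(\lambda m-\frac{\lambda^2}{2c\ln2}\Big)=
\begin{cases}\frac{c\ln2}{2}\,m^2, & cm\ln2\le1,\\[2pt] m-\frac1{2c\ln2}, & \text{otherwise.}\end{cases}
$$
In particular, $\psi_1(m)=\frac{\ln2}{2}m^2$ on all of $[0,1]$.

**Theorem 3.1.** *Fix $c\ge1$ and $0<m\le1$. Let $\Gamma^*(m)$ be the best guarantee of a menu of at most $N=N(n)\ge1$ grids, each with at most $cB$ cells.*

*(a) If $N=o(\ln\ln B)$ and $m<1$, then $\Gamma^*(m)=0$.*

*(b) If $N=\omega(\ln\ln B)$ and $\ln N=o(B)$, then $\Gamma^*(m)=\psi_c(m)$. One menu attains this for all $m$.*

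*(c) If $\ln N=\omega(B)$, then $\Gamma^*(m)=m$.*

We prove (b) in the next two subsections, and then (a) and (c).

### A. An Optimal Menu

The main idea of Algorithm 1 is to spend all the columns on a fraction $\lambda=i/M$ of the axis. This ignores part of the data but resolves the rest more finely. For $c=1$ the best fraction is $m\ln2$, which is less than $1$ even when $m=1$.

> **Algorithm 1:** PartialUniformMenu$(B,c,\epsilon,M)$
>
> **Require:** $c\ge1$, $\epsilon>0$, an integer $M\ge2$, and $B$ sufficiently large
>
> **Ensure:** Returns a menu of grids with at most $cB$ cells each
>
> 1. For each $j\ge0$ with $k_j:=\lceil2^{(1+\epsilon)^j}\rceil\le\sqrt B$, add $(U_{\lfloor B/k_j\rfloor},U_{k_j})$.
> 2. For each integer $2\le k\le4^{1/\epsilon}$ and all $i,u,v\in\{1,\dots,M\}$, set $b=\lfloor(cB/k-2)/i\rfloor$ and $R=Mb$. Form the $ib+2$ columns with cuts
> $$\frac uM+\frac v{MR}+\frac tR\pmod 1,\qquad t=0,\dots,ib.$$
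> Pair them with every partition into $k$ rows whose cuts are multiples of $1/(Mk)$, and add these grids.
> 3. Add the transpose of every grid and return the menu.

**Proposition 3.2.** *Fix $c\ge1$ and $\epsilon>0$. For a sufficiently large $M=M(\epsilon)$, Algorithm 1 returns $O_\epsilon(\ln\ln B)$ grids, and $S\ge\psi_c(\mathrm{MIC})-2\epsilon-o(1)$ uniformly over all datasets.*

*Proof of Proposition 3.2.* Step 1 adds $O_\epsilon(\ln\ln B)$ grids, and Step 2 adds a bounded number. Consider a copula with MIC equal to $m$, and let $(P,Q)$ be an optimal grid. By Step 3 we may assume that $k=|Q|\le\ell=|P|$. Thus $I(P;Q)=m\ln k$.

Suppose first that $k>4^{1/\epsilon}$, and take the largest $j$ with $k_j\le k$. Then $\ln(k/k_j)\le\epsilon\ln k$ and $\lfloor B/k_j\rfloor\ge\ell$. By (1) and Lemma 2.2(a), the corresponding grid of Step 1 has information at least
$$
m\ln k-\ln2-\ln(2k/k_j)\ge(m-2\epsilon)\ln k.
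$$
Its score is at least $m-2\epsilon\ge\psi_c(m)-2\epsilon$.

Now suppose that $k\le4^{1/\epsilon}$. Round $Q$ to $Q'$ as in Lemma 2.2(b). Fix $i$ and put $\lambda=i/M$. Let $P^v$ divide the circle into the $R$ arcs with endpoints $v/(MR)+t/R$, $t\in\mathbb Z$.

As $v$ varies, the relative position of a cut of $P$ in its arc takes $M$ equally spaced values. The total variation of $h$ is less than $2$. By (2), the average of $H(P|P^v)$ over $v$ is therefore at most $\frac\ell R(\frac12+\frac2M)$.

The information $I(P^v;Q')$ is a sum of nonnegative terms, one for each arc. Each term is the length of the arc times the divergence of the conditional law of $Q'$ from its marginal law. Step 2 retains each arc for $i$ of the $M$ values of $u$. Splitting an arc at $0$ cannot decrease its contribution. Averaging over $u$ and $v$, we find a grid in the menu with information at least
$$
\lambda\Big[m\ln k-\eta(M)-\frac\ell R\Big(\frac12+\frac2M\Big)\Big].
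$$
Since $\ell\le B/k$, we have $\ell/R\le\lambda/c+o(1)$. The score of this grid is therefore at least
$$
\lambda m-\frac{\lambda^2}{2c\ln2}-\frac{\eta(M)+2/M}{\ln2}-o(1).
$$
The best choice of $i$ brings the first two terms within $2/M$ of $\psi_c(m)$. Taking $M$ large completes the proof. ∎

If $N=\omega(\ln\ln B)$, we can let $\epsilon\to0$ slowly and obtain one menu with $\Gamma\ge\psi_c$.

For fixed $\epsilon$ and $c$, each grid is evaluated in $O(n)$ operations after sorting, so the total cost is $O(n\ln n)$. The constant is very large for small $\epsilon$, and we do not claim that this menu is practical.

### B. A Matching Example

**Proposition 3.3.** *Fix $c\ge1$. Suppose that the grids of a menu have at most $cB$ cells and use only $e^{o(B)}$ distinct column partitions. Then $\Gamma(m)\le\psi_c(m)$ for $0<m\le1$, however many row partitions are used.*

*Proof of Proposition 3.3.* We construct stripes whose positions are chosen independently in $\Theta(B)$ blocks. Fix an integer $T\ge1$ and put
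$$
J=\Big\lfloor\frac B{4(Tm+1)}\Big\rfloor,\qquad a=\frac1{2TJ},\qquad\text{so that}\quad \frac{aB}2\to m+\frac1T.
$$
Divide the $X$-axis into $J$ equal blocks. Declare each block *active* independently with probability $m$. On an inactive block let $f=0$. On an active block let $f$ be a $\pm1$ square wave with stripes of width $a$ and an independent uniform phase. Each block spans $T$ whole periods, so $f$ integrates to zero on it.

Let $\sigma(y)=-1$ for $y<\frac12$ and $\sigma(y)=1$ otherwise. Our copula has density $1+f(x)\sigma(y)$.

Put $\kappa(z)=\ln2-h(\frac{1+z}2)$. This function is even and convex, with $\kappa(0)=0$ and $\kappa(z)\le|z|$. Given $\sigma(Y)$, the variables $X$ and $Y$ are independent. Hence every grid satisfies
$$
\ln2\cdot\mathrm{score}(P,Q)\le I(P;U_2)=\sum_{C\in P}|C|\,\kappa\Big(\frac1{|C|}\int_Cf\Big), \tag{4}
$$
where $|C|$ is the width of the column $C$.

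*The MIC.* Let $J'$ be the number of active blocks. With probability tending to $1$, we have $|J'/J-m|\le J^{-1/3}$. For large $n$, the function $f$ then has at most $J+2TJ'\le B/2$ constant pieces. Taking these as columns and $U_2$ as rows gives $\mathrm{MIC}\ge J'/J\to m$.

*Columns that cross a block boundary.* The integral of $f$ over a subinterval of a block has absolute value at most $a$. Hence any column contributes at most $2a$ to (4). The crossing columns contribute at most $2aJ=1/T$ in total.

*Columns inside a block.* Let $C$ have width $ta$ and lie in an active block. Let $t^*$ be the distance from $t$ to the nearest even integer. We claim that $|\int_Cf|/a$ has the law of $\min(Z,t^*)$, where $Z$ is uniform on $[0,1]$.

For $t\le1$ this holds because $C$ contains a sign change with probability $t$, at a uniform position. The general case follows because whole periods integrate to zero.

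Averaging also over whether the block is active, a column of width $ta$ inside a block has expected contribution $m\,a\,t\,\gamma(t)$, where
$$
\gamma(t)=\int_0^1\kappa\Big(\frac{\min(z,t^*)}t\Big)dz.
$$
Using $\int_0^1\kappa=\ln2-\frac12$ and the convexity of $\kappa$, we obtain
$$
\gamma(t)=\ln2-\frac t2\quad(t\le1),\qquad t\gamma(t)\le\ln2-\frac12\quad(t\ge1). \tag{5}
$$
In both cases $t\gamma(t)\le\Phi(t):=\max_{0\le s\le t}s(\ln2-s/2)$.

The function $\Phi$ is concave and nondecreasing, with $\Phi(0)=0$. There are at most $L=\lfloor cB/2\rfloor$ columns, and their values of $t$ sum to at most $1/a$. By Jensen's inequality, the expected total contribution of the columns inside blocks is at most
$$
m\,aL\,\Phi\Big(\frac1{aL}\Big)=m\max_{0\le\lambda\le1}\lambda\Big(\ln2-\frac\lambda{2aL}\Big).
$$

*All grids at once.* For a fixed $P$, this total is a sum of $J$ independent terms in $[0,1/J]$, one for each block. By Hoeffding's inequality, it exceeds its mean by $1/T$ with probability at most $e^{-2J/T^2}$. Since $J=\Theta(B)$, a union bound covers all $e^{o(B)}$ column partitions.

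We have $aL\to c(m+1/T)$. We can therefore choose copulas with $\liminf\mathrm{MIC}\ge m$ and
$$
\limsup S\le\max_{0\le\lambda\le1}\Big(\lambda m-\frac{m}{m+1/T}\cdot\frac{\lambda^2}{2c\ln2}\Big)+\frac2{T\ln2}.
$$
The right side tends to $\psi_c(m)$ as $T\to\infty$. ∎

Propositions 3.2 and 3.3 prove Theorem 3.1(b).

### C. Very Small and Very Large Menus

*Proof of Theorem 3.1(a).* Choose an integer $p$ with $p/(p+1)\ge m$, and let $d_j=2^{(4p+4)^j}$. The open intervals $(d_j^{1/2},d_j^{2p+2})$ are disjoint. There are $\Theta(\ln\ln B)$ indices with $\ln B\le d_j\le B^{1/(2p+2)}$. For large $n$, one such $d=d_j$ therefore has no grid in the menu with $d^{1/2}<|Q|<d^{2p+2}$.

Put $d'=\lfloor B/d^{2p+1}\rfloor$, and let
$$
X=(A'+V)/d',\qquad Y=(A+V)/d.
$$
Here $A'$, $A$ and $V$ are independent and uniform on $\{0,\dots,d'-1\}$, $\{0,\dots,d-1\}$ and $[0,1]$. The grid $(U_{d'd^p},U_{d^{p+1}})$ has at most $B$ cells and information $p\ln d$. Hence $\mathrm{MIC}\ge p/(p+1)$.

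On the other hand, (3) applies to both axes and gives $I(P;Q)\le\min(|P|/d',|Q|/d)$. This is at most $d^{-1/2}$ if $|Q|\le d^{1/2}$, and at most $2c/d$ if $|Q|\ge d^{2p+2}$. Thus $S\to0$. ∎

*Proof of Theorem 3.1(c).* For all $k\ell\le B$, take every grid with $\ell$ columns and $k$ rows whose cuts are multiples of $1/(M\ell)$ and $1/(Mk)$, respectively. There are at most $B^22^{(M+1)B}$ such grids. By (1) and Lemma 2.2(b), $S\ge\mathrm{MIC}-2\eta(M)/\ln2$. Letting $M\to\infty$ slowly gives $\Gamma^*(m)\ge m$.

For the reverse inequality, take the density $1+z\sigma(x)\sigma(y)$ with $\kappa(z)=m\ln2$. Its MIC is $m$, and no grid scores more. ∎

## IV. The Uniform-MIC (U-MIC)

We now return to uniform partitions. The symbol $\asymp$ denotes equality up to positive absolute constants.

**Theorem 4.1.** *For ranked data without ties and $0<m\le1$, the following hold.*

*(a) $\Gamma_U(1)=\Gamma_e(1)=1-\dfrac1{2\ln2}$, and $\Gamma_e(m)\ge m-\dfrac1{2\ln2}$.*

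*(b) $\Gamma_e(m)\asymp m^3$ and $\Gamma_U(m)\asymp\dfrac{m^3}{\ln^4(2/m)}$.*

### A. Sliding Windows

The U-MIC never shifts its columns. We show that varying their number has the same effect as shifting them.

Regard the $X$-axis as a circle. Let $W=X-wZ\pmod 1$, where $Z$ is uniform on $[0,1]$ and independent of $(X,Y)$. Given $W=x$, the variable $X$ is uniform on the *window* $[x,x+w)$. Let $\nu_{x,w}$ be the law of $Q$ given that $X$ lies in this window, and define
$$
g_Q(w)=I(W;Q)=H(Q)-\int_0^1H(\nu_{x,w})\,dx.
$$
Each cut of $P$ falls in the window with probability $w$, at a uniform relative position. Hence (1) and (2) give
$$
g_Q(w)\ge I(P;Q)-|P|\,w/2. \tag{6}
$$

**Lemma 4.2.** *Fix $k\ge2$ and $0<\rho\le1$. For $|Q|=k$, put $I^{\rm u}(Q)=\max_{k<r\le B/k}I(U_r;Q)$. Uniformly over all copulas and all such $Q$:*

*(a) $I^{\rm u}(Q)\ge g_Q(w)-o(1)$ for $k/B\le w\le2k/B$;*

*(b) $I^{\rm u}(Q)\ge\frac{\rho^2}{54}\,g_Q(\rho k/B)-o(1)$.*

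*Proof of Lemma 4.2.* For (a), fix an integer $T$. Let $L=\lfloor1/w\rfloor$ and consider $r=L-t$ for $0\le t<T$. The window that starts at $x-\{rx\}w$ lies in the column of $U_r$ containing $x$, and it fills a fraction $rw\to1$ of that column. Entropy on $k$ symbols is uniformly continuous, so
$$
H(Q|U_r)=\int_0^1H(\nu_{x-\{rx\}w,\,w})\,dx+o(1).
$$
The laws $\nu_{x-uw,w}$ and $\nu_{x-u'w,w}$ are within $|u-u'|$ in total variation. Thus the functions $u\mapsto H(\nu_{x-uw,w})$ on $[0,1]$ have a bound and a modulus of continuity that depend only on $k$.

For irrational $x$, the points $\{Lx-tx\}$, $0\le t<T$, become equidistributed as $T\to\infty$, by Weyl's theorem. The convergence is uniform in $L$, since changing $L$ only rotates the points.

The average of the integrand over $t$ therefore differs from $\int_0^1H(\nu_{x-uw,w})\,du$ by at most some $\epsilon_T(x)\le\ln k$. This bound depends only on $k$, $T$ and $x$, and it tends to $0$ for almost every $x$. Integrating over $x$ gives
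$$
I^{\rm u}(Q)\ge g_Q(w)-\int_0^1\epsilon_T(x)\,dx-o(1).
$$
Dominated convergence as $T\to\infty$ proves (a).

For (b), we write a narrow window as the difference of two wide ones. Let $\bar\nu$ be the law of $Q$, with empty rows omitted. Put $z_{x,w}(i)=\nu_{x,w}(i)/\bar\nu(i)-1$ and $\phi(z)=(1+z)\ln(1+z)-z$. Then
$$
g_Q(w)=\int_0^1\sum_i\bar\nu(i)\,\phi(z_{x,w}(i))\,dx.
$$
The ratio $\phi(z)/z^2=\int_0^1\frac{1-s}{1+sz}\,ds$ is decreasing on $[-1,\infty)$. It equals $1$ at $z=-1$ and exceeds $\frac13$ at $z=1$. Consequently, if $z,z'\ge-1$ and $|z|\le K|z'|$ with $K\ge1$, then
$$
\phi(z)\le3\phi(|z|)\le3K^2\phi(|z'|)\le3K^2\phi(z').
$$
Take $w=k/B$. The identity
$$
\rho\,z_{x,\rho w}=(1+\rho)\,z_{x,(1+\rho)w}-z_{x+\rho w,\,w}
$$
allows us to use $K=3/\rho$, with $z'$ equal to whichever of the two $z$-values on the right is larger in absolute value. It follows that
$$
g_Q(\rho w)\le27\rho^{-2}\big[g_Q((1+\rho)w)+g_Q(w)\big].
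$$
Applying (a) to both terms proves (b). ∎

The lower bounds in Theorem 4.1 share one reduction. Take copulas with $\liminf\mathrm{MIC}\ge m$ and optimal grids $(P,Q)$. Name the axes so that $k=|Q|\le\ell=|P|$. Pass to a subsequence on which the statistic tends to its lower limit, and on which $k$ is constant or tends to infinity.

By (1) and Lemma 2.2(a), the grid $(U_\ell,U_k)$ scores at least $\mathrm{MIC}-\ln4/\ln k$. This settles the case $k\to\infty$. We may therefore assume that
$$
k\text{ is constant},\qquad \ell\le B/k,\qquad I(P;Q)\ge m\ln k-o(1). \tag{7}
$$

### B. Strong Dependence

*Proof of Theorem 4.1(a).* By (6), (7) and Lemma 4.2(a),
$$
I^{\rm u}(Q)\ge m\ln k-\tfrac12-o(1).
$$
Dividing by $\ln k$ gives the lower bound on $\Gamma_e(m)$.

If $m=1$, then $H(Q)\to\ln k$, so the cuts of $Q$ converge to those of $U_k$. Hence $I(P;U_k)\to\ln k$. The same argument with $U_k$ in place of $Q$ gives $\Gamma_U(1)\ge1-\frac1{2\ln2}$.

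For the upper bound, take the copula of Proposition 3.3 with $m=1$. A grid of the $\mathrm{MIC}_e$ has either $|P|\le\sqrt B$, or $P=U_r$ with $r\le B/2$. In the first case, (4) is at most $2a\sqrt B\to0$.

In the second case every column has width $ta$, where $t\ge2/(aB)\to T/(T+1)$. By (5), the columns inside blocks have expected total contribution at most $\gamma(t)\le\ln2-\frac12\min(t,1)$. Bounding the crossing columns and applying the union bound as before, we get
$$
\Gamma_e(1)\le1-\frac T{2(T+1)\ln2}+\frac2{T\ln2}.
$$
Let $T\to\infty$ and recall that $\Gamma_U\le\Gamma_e$. ∎

### C. Weak Dependence

*Proof of the lower bounds in Theorem 4.1(b).* Assume (7). For the $\mathrm{MIC}_e$, take $\rho=m\ln2$. By (6), $g_Q(\rho k/B)\ge\frac m2\ln k-o(1)$. Lemma 4.2(b) then gives $\Gamma_e(m)\ge(\ln2)^2m^3/108$.

For the U-MIC we must also make the rows uniform. We do this by finding one dyadic scale that carries enough of the information. Put
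$$
j_0=\lceil\log_2k\rceil,\qquad\Lambda=\lceil\log_2(4/m)\rceil,\qquad\delta=\frac m{2(\Lambda+1)},\qquad\rho=\frac\delta8.
$$
Let $Q_{j_0}=U_{2^{j_0}}$. Obtain $Q_j$ from $Q_{j-1}$ by halving each row that has a cut of $Q$ in its interior. There are at most $k$ such rows, each of height $2^{1-j}$.

By (2), $H(Q|Q_{j_0+\Lambda})\le k2^{-j_0-\Lambda}\le m/4$. For large $n$, (1) and the chain rule therefore give
$$
I(P;Q_{j_0})+\sum_{j=j_0+1}^{j_0+\Lambda}I(P;Q_j|Q_{j-1})\ge\frac m2\ln k.
$$
One of these $\Lambda+1$ terms is at least $\delta\ln k$. Passing to a subsequence, we may assume that its index $j$ is constant. Let $w=\rho2^j/B$ and $g=g_{U_{2^j}}(w)$. We claim that
$$
g\ge\tfrac14\,\delta\ln k. \tag{8}
$$
If $j=j_0$, this follows from (6), since $\ell w/2\le\rho$.

If $j>j_0$, let $E$ be the event that the window at $W$ contains a cut of $P$ and that $Y$ lies in a row halved at step $j$. This event is determined by $(W,Q_{j-1})$. Outside $E$, that pair determines either $P$ or $Q_j$. On $E$, it leaves two possible values of $Q_j$. Thus
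$$
\delta\ln k\le I(W;Q_j|Q_{j-1})+I(P;Q_j|Q_{j-1},W)\le g+\mathbb P(E)\ln2.
$$
If $W$ and $Y$ were independent, $E$ would have probability at most $\ell w\cdot k2^{1-j}\le2\rho$. We now use the Donsker–Varadhan inequality $\mathbb E_\mu F\le \mathrm{KL}(\mu\|\pi)+\ln\mathbb E_\pi e^F$. Take $F=\mathbf 1_E$, let $\mu$ be the joint law of $W$ and the row in $U_{2^j}$, and let $\pi$ be the product of its marginals. This yields
$$
\mathbb P(E)\le g+2(e-1)\rho\le g+4\rho.
$$
Hence $\delta\ln k\le2g+\frac\delta2\ln2$, which proves (8).

By (8) and Lemma 4.2(b), some uniform grid with $2^j$ rows has information at least $\rho^2\delta\ln k/216-o(1)$. Its normalization is $\ln2^j\le(\Lambda+2)\ln k$. Therefore
$$
\Gamma_U(m)\ge\frac{\rho^2\delta}{216(\Lambda+2)}\asymp\frac{m^3}{\ln^4(2/m)}.\qquad∎
$$

It remains to show that the cube and all four logarithms are needed. Both examples use the following estimate.

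**Lemma 4.3.** *Let a copula have distribution function $uy+G(u,y)$, and put $\Delta_i(u)=G(u,\frac ik)-G(u,\frac{i-1}k)$ for $1\le i\le k$. Suppose that $|\Delta_i|\le M_i$ and that $\Delta_i$ vanishes outside $(0,\theta_i)$. Then its $J$-fold repetition satisfies*
$$
I(U_r;U_k)\le4k\,(r/J)^2\sum_{i=1}^k\theta_iM_i^2.
$$

*Proof of Lemma 4.3.* The repetition has distribution function $xy+G(\{Jx\},y)/J$. Put $u_s=\{Js/r\}$. The cell in column $s$ and row $i$ has mass
$$
\frac1{rk}+\frac{\Delta_i(u_s)-\Delta_i(u_{s-1})}J.
$$
Mutual information is at most the $\chi^2$ divergence from the product law, so
$$
I(U_r;U_k)\le\frac{4rk}{J^2}\sum_{i=1}^k\sum_{s=1}^r\Delta_i(u_s)^2.
$$
The values $u_s$ cover the multiples of $\gcd(J,r)/r$ in $[0,1)$ equally often. At most a fraction $\theta_i$ of them lie in the open interval $(0,\theta_i)$. ∎

*Proof of the upper bounds in Theorem 4.1(b).* For the $\mathrm{MIC}_e$, let $f=1$ on $[0,m/2)$, $f=-1$ on $[m/2,m)$, and $f=0$ elsewhere. Repeat the copula with density $1+f(u)\sigma(y)$ a total of $J=\lfloor B/6\rfloor$ times. Three columns per period and the rows $U_2$ give the score $m$.

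Grids with $|P|\le\sqrt B$ score $o(1)$ by (3). The other grids of the $\mathrm{MIC}_e$ have $P=U_r$ with $r\le B/2$. Lemma 4.3 with $M_i=m/4$ and $\theta_i=m$ gives
$$
I(U_r;Q)\le I(U_r;U_2)\le(r/J)^2m^3\le(9+o(1))\,m^3.
$$
Hence $\Gamma_e(m)\le9m^3/\ln2$.

For the U-MIC it suffices to treat small $m$. Let $0<q<\frac12$ and $p=q^2$. Start from Lebesgue measure on the square and remove its mass on the region $\mathcal R=\{(u,y):uy<p,\ y<q\}$. Then add two pieces:

- mass $p$, spread uniformly on the segment from $(0,0)$ to $(q,p)$;
- mass $p\,dy/y$ along the arc $u=p/y$, $p\le y\le q$.

Both marginals remain uniform. In $y$, the removed density is $1$ on $(0,p)$ and $p/y$ on $(p,q)$. In $u$, it is $q$ on $(0,q)$ and $p/u$ on $(q,1)$. In each case the segment restores the first part and the arc restores the second.

For $(u,y)\in\mathcal R$, only the segment contributes to the distribution function. For $(u,y)\notin\mathcal R$, the rectangle $(u,1]\times(y,1]$ carries Lebesgue measure, so the distribution function is $uy$. Thus
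$$
G(u,y)=\max\big(0,\ \min(p,y,qu)-uy\big).
$$
It follows that $0\le G\le p$, and that $G$ vanishes unless $0<u<p/y$ and $y<q$. Moreover, $G$ is continuous and piecewise linear in $y$, with $|\partial_yG|\le p/y$.

Repeat this copula $J=\lfloor B/4\rfloor$ times. Use two columns per period, separated at $u=q$, and two rows separated at $y=p$. The event $Y<p$ forces $V<q$, so this grid has information at least $p\ln(1/q)$. Hence
$$
\mathrm{MIC}\ge q^2\log_2(1/q).
$$

Now consider a uniform grid with $rk\le B$. In Lemma 4.3 we may take
$$
M_1=p,\quad\theta_1=pk,\qquad M_i=\frac p{i-1},\quad\theta_i=\frac{pk}{i-1}\quad(i\ge2).
$$
Therefore
$$
I(U_r;U_k)\le4p^3\Big(\frac{rk}J\Big)^2\Big(1+\sum_{s\ge1}s^{-3}\Big)\le(144+o(1))\,q^6.
$$
If $k\le1/q$, then $G$ vanishes at every row cut and the information is $0$. If $r\le1/q$, the information is $o(1)$ by (3). Every other grid has normalization at least $\ln(1/q)$. The U-MIC is thus at most $144q^6/\ln(1/q)+o(1)$.

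Finally, choose $q$ so that $q^2\log_2(1/q)=m$. Then $\ln(1/q)\asymp\ln(2/m)$, and we obtain $\Gamma_U(m)=O(m^3/\ln^4(2/m))$. ∎

## V. Conclusion

We have found how much of the MIC can be guaranteed by grids that are fixed in advance. Table I collects the results.

**Table I.** Worst-case score as $n\to\infty$, for ranked data without ties and grids with at most $B$ cells.

| Menu | Guarantee at $0<m<1$ | Guarantee at $m=1$ |
|---|---|---|
| Any, of size $o(\ln\ln B)$ | $0$ | not determined here |
| U-MIC | $\asymp m^3/\ln^4(2/m)$ | $1-\frac1{2\ln2}\approx0.279$ |
| $\mathrm{MIC}_e$ | $\asymp m^3$ | $1-\frac1{2\ln2}\approx0.279$ |
| Best, of size between $\omega(\ln\ln B)$ and $e^{o(B)}$ | $\frac{\ln2}2m^2$ | $\frac{\ln2}2\approx0.347$ |
| Best, of size $e^{\omega(B)}$ | $m$ | $1$ |

After ranking, the U-MIC does have a worst-case guarantee: it tends to zero only if the MIC does. A better choice of grids improves this guarantee from roughly cubic to exactly $\frac{\ln2}2m^2$. Within the same cell budget, any further improvement requires exponentially many column partitions.

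Our examples vary with $n$ and have structure near the finest resolution allowed by $B$, so they do not conflict with consistency for a fixed distribution. The bounds concern menus and not running time. In particular, they do not cover the dynamic program of [1], which searches exponentially many column partitions implicitly. The transitional ranges $N\asymp\ln\ln B$ and $\ln N\asymp B$ remain open, as do the exact values of $\Gamma_U(m)$ and $\Gamma_e(m)$ for $m<1$.

## References

[1] D. N. Reshef, Y. A. Reshef, H. K. Finucane, S. R. Grossman, G. McVean, P. J. Turnbaugh, E. S. Lander, M. Mitzenmacher, and P. C. Sabeti, "Detecting novel associations in large data sets," *Science*, vol. 334, pp. 1518–1524, 2011.

[2] D. Reshef, Y. Reshef, M. Mitzenmacher, and P. Sabeti, "Equitability analysis of the maximal information coefficient, with comparisons," arXiv:1301.6314, 2013.

[3] Y. A. Reshef, D. N. Reshef, H. K. Finucane, P. C. Sabeti, and M. Mitzenmacher, "Measuring dependence powerfully and equitably," *Journal of Machine Learning Research*, vol. 17, pp. 1–63, 2016.

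[4] J. Lazarsfeld, A. Johnson, and E. Adeniran, "Differentially private maximal information coefficients," in *Proc. ICML*, 2022.

[5] A. Mousavi and R. G. Baraniuk, "An information-theoretic measure of dependency among variables in large datasets," arXiv:1508.04073, 2015.

[6] J. Lazarsfeld and A. Johnson, "Consistency of the maximal information coefficient estimator," arXiv:2107.03836, 2021.

[7] J. Ziv, "On universal quantization," *IEEE Transactions on Information Theory*, vol. 31, pp. 344–347, 1985.

[8] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[9] C. Aistleitner, D. Bilyk, and A. Nikolov, "Tusnády's problem, the transference principle, and non-uniform QMC sampling," arXiv:1703.06127, 2017.
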